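# THE ORDER OF CONVERGENCE OF NEWTON'S METHOD WITH A CUBIC DESCENT CONDITION AT NONISOLATED MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the Hessian is Lipschitz continuous and a local error bound holds, cubic regularization converges quadratically even to nonisolated minimizers. The method of Birgin and Martínez has the same global complexity, but it tries the pure Newton step first and accepts it under a cubic descent condition. We prove that its worst-case order of convergence under these assumptions is exactly $4/3$. For every $\theta$ in a dense subset of $(1,2)$, we construct a polynomial with a local minimizer that satisfies the error bound. From open sets of points arbitrarily close to this minimizer, Newton's method meets only positive definite Hessians and converges with R-order $\theta$. Its steps pass the predicted-reduction test for every such $\theta$, and the cubic test if $\theta>4/3$. For methods that try the Newton step first, replacing the cube by another convex function of the step length cannot improve the order without losing the $O(\varepsilon^{-3/2})$ complexity. One additional comparison, of quantities that the method already computes, restores quadratic convergence.

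**Key words.** Newton's method, cubic descent, nonisolated minimizers, error bound, order of convergence.

**AMS subject classifications.** 90C30, 65K05, 49M15.

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ be a possibly nonconvex function with gradient $g$ and Hessian $H$, and consider the problem

$$\text{Minimize } f(x). \tag{1}$$

When $f$ is bounded below and $H$ is Lipschitz continuous, cubic regularization finds a point with $\|g(x)\|\le\varepsilon$ in $O(\varepsilon^{-3/2})$ evaluations [2, 7]. Birgin and Martínez [1] obtained this bound by solving quadratically regularized Newton systems and accepting an increment $s$ when

$$f(x^k+s)\le f(x^k)-\alpha\|s\|^3. \tag{2}$$

The trust-region method of Curtis, Robinson, and Samadi [3] relies on the same condition. An attractive feature of (2) is that regularization can often be omitted. If $H(x^k)$ is positive definite, the method of [1], hereafter called BM, tries the Newton step first and keeps it if (2) holds. Near a minimizer with positive definite Hessian, BM reduces to Newton's method and converges quadratically.

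The minimizers of overparametrized problems are usually not isolated, and the Hessian is then singular. The standard substitute for nonsingularity is a local error bound, which for $C^2$ functions is equivalent to the Polyak–Łojasiewicz inequality [8]. Under a condition of this kind, Nesterov and Polyak [7] proved that cubic regularization has order $4/3$. That exponent turned out to be pessimistic: Yue, Zhou, and So [10] proved order $2$, and Rebjock and Boumal [8] extended the result to adaptive variants. Fast convergence is also known for other methods that regularize or truncate the Newton system [5, 6, 9, 11].

Less is known about the unmodified Newton step. Newton's method converges linearly to certain singular solutions at which the error bound fails [4]. When the bound holds, an example in [8] shows that a single Newton step may leave the neighborhood of the minimizer, because the gradient is misaligned with an eigenvector of a small eigenvalue. Condition (2) rules out such jumps near a global minimizer. This suggests a question: is cubic descent enough to make Newton's method quadratically convergent, so that the exponent $4/3$ is once more an artifact of the analysis?

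We show that it is not. The argument of [7] gives order $4/3$ for BM, and our main result is that this order cannot be improved, even for polynomials and even if a null set of initial points is discarded. We construct polynomials on which Newton's method converges from open sets with orders that are dense in $(1,2)$. The predicted-reduction test accepts all these runs, whereas cubic descent accepts those of order greater than $4/3$. For example, on a polynomial in 72 variables, BM takes only Newton steps and has order $10^{1/8}=1.3335\ldots$ on an open set. The order $4/3$ itself is attained, from special initial points, in 12 variables with any prescribed finite smoothness. As in [8], the construction exploits long steps along directions of small curvature. The difficulty is to make such a step occur at every iteration, stably, with positive definite Hessians and decreasing function values.

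Section 2 recalls the algorithm and states the assumptions. Section 3 gives the guaranteed order. The building block of the examples is analyzed in section 4, and sharpness is proved in section 5. A safeguard that restores quadratic convergence is described in section 6, and section 7 contains final remarks.

**Notation.** Norms are Euclidean and $[u]_+=\max\{u,0\}$. We write $g^k=g(x^k)$, $H^k=H(x^k)$, and $s^k=x^{k+1}-x^k$, and $\lambda_{1,k}$ is the smallest eigenvalue of $H^k$. The relation $u\asymp v$ means that $u/v$ lies between two positive constants. A positive sequence $d_k\to0$ has *order* (R-order) $\theta>1$ if $\log(1/d_k)\asymp\theta^k$ for large $k$.

## 2. The algorithm and the assumptions.

BM is Algorithm 3.1–3.2 of [1], with parameters $\alpha>0$ and $M>0$. Its trial increments solve

$$(H^k+\nu I)s=-g^k,\qquad \nu\ge[-\lambda_{1,k}]_+, \tag{3}$$

and the first one that satisfies (2) is returned. If (3) is compatible for $\nu=[-\lambda_{1,k}]_+$, we denote its minimum norm solution by $\hat s^k$. This increment is tested at Step 4 of Algorithm 3.2. The other trials move along an eigenvector (Step 3) or increase $\nu$ (Steps 5 and 6).

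**Assumption A1.** *The Hessian is Lipschitz continuous with constant $L$ on a convex set that contains all iterates and trial points.*

The following proposition collects what we need from [1].

**Proposition 2.1.** *Under Assumption A1 there is $\gamma>0$, depending only on $L$, $\alpha$, and $M$, such that every increment $s^k$ of BM satisfies (2), solves (3) for some $\nu=\nu_k$, and has the following properties.*

*(a) $\nu_k\le\gamma\|s^k\|$, and hence $\|g^{k+1}\|\le(\gamma+L/2)\|s^k\|^2$.*

*(b) Either $s^k=\hat s^k$ or $\nu_k\ge\beta\|s^k\|$, where $\beta=\min\{0.3,3M\}$.*

*(c) If $H^k$ is positive definite and the Newton step satisfies (2), then $s^k$ is the Newton step.*

Part (a) is established in the proof of [1, Lemma 4.4]. Parts (b) and (c) can be read off the algorithm. For (b), the ratio $\nu/(3\|s\|)$ starts at $M$ in Step 3, starts at no less than $0.1$ in Step 5, and increases in all the loops.

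**Assumption A2.** *There are $\varrho,\sigma>0$ such that, on the closed ball $B$ of radius $2\varrho$ about $x^*$, we have $f\ge f(x^*)$ and $H$ is Lipschitz continuous with constant $L$. Moreover, with $S=\{x\in B: f(x)=f(x^*)\}$ and $d(x)=\operatorname{dist}(x,S)$,*

$$\|g(x)\|\ge\sigma\,d(x)\quad\text{whenever }\|x-x^*\|<\varrho. \tag{4}$$

We write $d_k=d(x^k)$ and $h=\max_B\|H\|$. If $\|x-x^*\|<\varrho$, a nearest point $\bar x\in S$ is interior to $B$ and is a local minimizer. Therefore

$$f(x)-f(x^*)\le\tfrac h2 d(x)^2,\qquad \|g(x)\|\le h\,d(x),\qquad H(x)\succeq -L\,d(x)I. \tag{5}$$

## 3. Local convergence.

The next theorem adapts the argument of Nesterov and Polyak [7] to a general descent exponent $q$. By Proposition 2.1, it applies to BM with $q=3$.

**Theorem 3.1.** *Suppose that Assumption A2 holds and that $2\le q<4$. Let $x^*$ be a limit point of a sequence that satisfies, for some $\alpha,\gamma_g>0$ and all $k$,*

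$$f(x^{k+1})\le f(x^k)-\alpha\|s^k\|^q,\qquad \|g^{k+1}\|\le\gamma_g\|s^k\|^2. \tag{6}$$

*Then $x^k\to x^*$, and $d_{k+1}=O(d_k^{4/q})$.*

*Proof.* By monotonicity, $f(x^k)\ge f(x^*)$ for all $k$. If $\|x^k-x^*\|<\varrho$, then (5) and (6) give $\|s^k\|\le K d_k^{2/q}$, where $K=(h/(2\alpha))^{1/q}$. If also $\|x^{k+1}-x^*\|<\varrho$, then (4) gives

$$d_{k+1}\le(\gamma_gK^2/\sigma)\,d_k^{4/q}.$$

Choose $\eta\in(0,\varrho/2)$ such that $(\gamma_gK^2/\sigma)\eta^{4/q-1}\le1/2$ and $K\eta^{2/q}/(1-2^{-2/q})<\varrho/2$. Take $k_0$ with $\|x^{k_0}-x^*\|\le\eta$. By induction, $d_k\le2^{k_0-k}\eta$ and $\|x^k-x^*\|<\varrho$ for all $k\ge k_0$. The steps are summable, so the sequence converges, and its limit is $x^*$. ∎

The loss of order comes from the bound $\|s^k\|=O(d_k^{2/3})$. Regularized steps satisfy a better bound, as observed in [10] for cubic regularization.

**Lemma 3.1.** *Suppose that Assumption A2 holds and $\|x-x^*\|<\varrho$. If $(H(x)+\nu I)s=-g(x)$ and $\nu\ge\beta\|s\|$ with $\beta>0$, then $\|s\|\le\max\{2L/\beta,\,7/2\}\,d(x)$.*

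*Proof.* Write $d=d(x)$. If $\nu\le2Ld$, the claim is immediate. Otherwise $H(x)+\nu I\succeq(\nu/2)I$ by (5). With $e=\bar x-x$, we have

$$(H(x)+\nu I)(s-e)=-(g(x)+H(x)e)-\nu e.$$

The right-hand side has norm at most $Ld^2/2+\nu d\le5\nu d/4$. Hence $\|s-e\|\le5d/2$. ∎

By Proposition 2.1(b), only the steps $\hat s^k$ can prevent quadratic convergence. We now show that they do.

## 4. A function with a prescribed Newton cycle.

Fix integers $b\ge3$ and $r\ge3$ and a real number $\theta\in(1,2)$. Put

$$p=b-1,\qquad N=\theta^b,\qquad c=N/2.$$

Choose an integer $a\ge4N+b$. Then choose an integer $m\ge\max\{a,2^{b+1}\}$ so large that

$$\kappa:=\frac{m^p+c}{a^p}>\max\{m+1,r\}. \tag{7}$$

This is possible because $p\ge2$.

If $N$ is an even integer, we can also make $\kappa$ an integer. By Schur's theorem on prime divisors of polynomial values, $X^p+c$ has a root modulo infinitely many primes. Let $a\ge4N+b$ be one of them. Since $a\nmid pc$, the root is simple, and Hensel's lemma lifts it to a root $m$ modulo $a^p$. Adding multiples of $a^p$ makes $m$ as large as required.

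The function has $p+2$ variables $(t,z,w_1,\dots,w_p)$. With $w_0=z+t^2/2$ and $w=(w_0,\dots,w_p)$, define

$$\varphi=\Phi(t,w)=\tfrac12\|w\|^2+\Psi(t,w),\qquad
\Psi=w_0^{m+1}+w_0^{\kappa}w_1+\sum_{j=1}^{p-1}w_j^aw_{j+1}+w_p^a\,t. \tag{8}$$

If $\kappa$ is not an integer, $w_0^\kappa$ stands for $|w_0|^\kappa$. Thus $\varphi$ is of class $C^r$, and it is a polynomial if $\kappa$ is an integer. For $|t|\le1$ and small $w$,

$$\Psi=O(\|w\|^3),\qquad\nabla\Psi=O(\|w\|^2),\qquad\nabla^2_{ww}\Psi=O(\|w\|). \tag{9}$$

The change of variables $(t,z,w_1,\dots,w_p)\mapsto(t,w)$ is a diffeomorphism. Consequently, the minimizers near the origin form the parabola $w=0$, and both $\|\nabla\varphi\|$ and the distance to this parabola are $\asymp\|w\|$.

The variable $w_0$ plays two roles. It is approximately the curvature of $\varphi$ along the parabola, and it receives the error $\tau^2/2$ caused by a step $\tau$ along the tangent. Suppose that $w_0\approx\delta$. During the next $p$ iterations $w_0$ shrinks to about $\delta^{m^p}$, while a power of $\delta$ travels along the chain $w_1,\dots,w_p$. On arrival, this power creates a slope of about $\delta^{m^p+c}$ along the parabola. The resulting Newton step has length about $\delta^c$ and resets $w_0$ to about $\delta^N$.

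To make this precise, let $a_0=\kappa$ and $a_j=a$ for $j\ge1$, and define

$$A_0=1,\qquad A_{j+1}=a_jA_j,\qquad G_j=a-1-j .$$

Then

$$aA_p=m^p+c,\qquad G_j\ge4N,\qquad (1-1/a_{j-1})G_{j-1}>G_j\qquad(1\le j\le p). \tag{10}$$

The last inequality holds because $a_{j-1}\ge a>G_{j-1}$.

Given constants $C_0=2$ and $C_1,\dots,C_p>1$, we define *phase $i$ with parameter $\delta$*, for $0\le i\le p$, as the nonempty open set $P_i(\delta)$ of vectors $w$ such that

$$\begin{array}{ll}
C_i^{-1}\delta^{m^i}<w_0<C_i\delta^{m^i},&\\[2pt]
C_i^{-1}\delta^{A_i}<|w_i|<C_i\delta^{A_i}&\text{if }i\ge1,\\[2pt]
|w_j|<\delta^{G_jA_j}&\text{for }1\le j<i,\\[2pt]
|w_j|<\delta^{G_jA_j/N}&\text{for }i<j\le p.
\end{array} \tag{11}$$

In the rest of this section, asymptotic notation refers to $\delta\to0$ and is uniform in $|t|\le1$ and $w\in P_i(\delta)$. In every phase, $w_j=O(\delta^{A_j})$ for $j\ge1$. Since $A_j\ge\kappa>m$ for these $j$,

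$$\|w\|\asymp\delta\ \text{ in phase }0,\qquad \|w\|=O(\delta^m)\ \text{ in the other phases}. \tag{12}$$

The following lemma shows that Newton's method moves cyclically through the phases.

**Lemma 4.1.** *The constants $C_i$ can be chosen so that the following holds for all sufficiently small $\delta$. If $|t|\le1$ and $w\in P_i(\delta)$, then $\nabla^2\varphi$ is positive definite. Let $s$ be the Newton step in the original variables, $\tau$ its $t$-component, and $w^+$ the new value of $w$.*

*(a) If $i<p$, then $\tau=O(\delta^m)$ and $w^+\in P_{i+1}(\delta)$.*

*(b) If $i=p$, then $|\tau|\asymp\delta^c$, $w_0^+\asymp\delta^N$, and $w^+\in P_0(w_0^+)$.*

*(c) In both cases, $\|s\|\asymp\|w\|+|\tau|$ and $-\langle\nabla\varphi,s\rangle=(1+o(1))\|w\|^2+O(w_0\tau^2)$.*

*Proof.* We choose $C_1,\dots,C_p$ successively. The implied constants in phase $i$ may depend on $C_i$.

*The Newton system.* Let $J$ be the Jacobian of the change of variables, and let $\Phi_0=\partial\Phi/\partial w_0=(1+o(1))w_0$. With $e_t$ the coordinate vector of $t$, the chain rule gives

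$$\nabla\varphi=J^T\nabla\Phi,\qquad \nabla^2\varphi=J^T(\nabla^2\Phi+\Phi_0e_te_t^T)J .$$

Write $Js=(\tau,\omega-w)$, and let $e_p$ be the coordinate vector of $w_p$. The Newton system becomes

$$\omega+\nabla_w\Psi+\nabla^2_{ww}\Psi\,(\omega-w)+a\,w_p^{a-1}\tau\,e_p=0, \tag{13}$$

$$\Phi_0\tau+a\,w_p^{a-1}\omega_p-(a-1)w_p^a=0. \tag{14}$$

Since $w_0$ is quadratic in $t$, the new point satisfies

$$w_0^+=\omega_0+\tau^2/2,\qquad w_j^+=\omega_j\quad(j\ge1). \tag{15}$$

By (9), the matrix $D=I+\nabla^2_{ww}\Psi$ tends to $I$. Its Schur complement in $\nabla^2\Phi+\Phi_0e_te_t^T$ is

$$\Sigma=\Phi_0-a^2w_p^{2a-2}\,e_p^TD^{-1}e_p=(1+o(1))w_0 ,$$

because $w_p^{2a-2}=O(\delta^{aA_p})=o(\delta^{m^p})$. This proves positive definiteness.

*Estimates of $\omega$.* For the moment, let $\tau\in[-1,1]$ be arbitrary, and let $\omega=\omega(\tau)$ solve (13). By (9), $\omega=O(\|w\|^2)$. The rows of (13) then give, uniformly in $\tau$,

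$$(1+o(1))\,\omega_0=(m^2-1)w_0^m+O(w_0^{\kappa-1}), \tag{16}$$

$$(1+o(1))\,\omega_j=w_{j-1}^{a_{j-1}-1}\big[(a_{j-1}-1)w_{j-1}-a_{j-1}\omega_{j-1}\big]+O(|w_j|^{a-1}),\quad 1\le j\le p. \tag{17}$$

By (7) and (16), $\omega_0>0$ and $\omega_0\asymp\delta^{m^{i+1}}$.

In (17), the last term is $O(\delta^{(a-1)A_j})=o(\delta^{G_jA_j})$. Moreover, if $w_{j-1}=O(\delta^{uA_{j-1}})$, then the first term on the right is $O(\delta^{u(1-1/a_{j-1})A_j})$. We distinguish three cases.

- If $1\le j\le i$, we may take $u=G_{j-1}$. For $j\ge2$ this follows from (11), and for $j=1$ it follows from $m^i\ge m>G_0$. Hence (10) gives $\omega_j=o(\delta^{G_jA_j})$.
- If $i+2\le j\le p$, we may take $u=G_{j-1}/N$. Hence $\omega_j=o(\delta^{G_jA_j/N})$.
- If $j=i+1\le p$, then $\omega_i=o(|w_i|)$, by (16) when $i=0$ and by the first case otherwise. Hence $|\omega_{i+1}|\asymp|w_i|^{a_i}\asymp\delta^{A_{i+1}}$.

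*The tangential step.* After substitution of $\omega(\tau)$, the left-hand side of (14) is an affine function of $\tau$ with slope $\Sigma$. Its root is

$$\tau=\frac{(a-1)w_p^a-a\,w_p^{a-1}\omega_p(0)}{\Sigma}. \tag{18}$$

Suppose that $i<p$. By (10) and (11), $|w_p|<\delta^{4A_p}$. Since $4(a-1)\ge3a$, the numerator in (18) is $O(\delta^{3m^p})$, and so $\tau=O(\delta^{2m^p})$. In particular $|\tau|\le1$, and the estimates of $\omega$ apply to the Newton step. By (15), $w_0^+\asymp\delta^{m^{i+1}}$. Together with the three cases above, this gives $w^+\in P_{i+1}(\delta)$ for a suitable $C_{i+1}$.

Suppose that $i=p$. The first case gives $\omega_p(0)=o(|w_p|)$. Therefore

$$|\tau|\asymp|w_p|^a/w_0\asymp\delta^{aA_p-m^p}=\delta^c.$$

Again $|\tau|\le1$. Since $m>N$, (15) gives $w_0^+\asymp\tau^2\asymp\delta^N$. For $j\ge1$, the first case gives $w_j^+=o(\delta^{G_jA_j})=o\big((w_0^+)^{G_jA_j/N}\big)$. Thus $w^+\in P_0(w_0^+)$.

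Finally, $J$ and $J^{-1}$ are bounded and $\omega=O(\|w\|^2)$, which gives the first part of (c). The second part follows from (9) and the block elimination identity

$$-\langle\nabla\varphi,s\rangle=(\nabla_w\Phi)^TD^{-1}\nabla_w\Phi+\Sigma\tau^2. \qquad ∎$$

## 5. Sharpness results.

The Newton iteration on $\varphi$ is not monotone, since the last step of each cycle increases the function value. We therefore run $b$ copies of $\varphi$, one in each phase. At every iteration, the decrease obtained in one copy pays for the long step taken in another.

**Theorem 5.1.** *Let $b\ge3$ and $r\ge3$ be integers, let $\theta\in(1,2)$, and put $n=b(b+1)$. There are $f\in C^r(\mathbb R^n)$ and $C>0$ with the following properties. The function $f$ is a polynomial if $\theta^b$ is an even integer, and Assumption A2 holds at $x^*=0$.*

*For every sufficiently large $E$ there is a nonempty open set $U_E$ such that Newton's method, started at any $x^0\in U_E$, meets only positive definite Hessians and converges to a point of $S$. For all $k\ge0$,*

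$$|\log(1/d_k)-\theta^kE|\le C\theta^k, \tag{19}$$

$$f(x^k)-f(x^{k+1})\asymp d_k^2,\qquad\|s^k\|^2\asymp d_{k+1}, \tag{20}$$

*with constants independent of $k$, $E$, and $x^0$. As $E\to\infty$, uniformly in $k$ and $x^0$, we have $x^k\to0$ and*

$$\frac{f(x^k)-f(x^{k+1})}{-\langle g^k,s^k\rangle-\frac12\langle s^k,H^ks^k\rangle}\to1. \tag{21}$$

*Moreover, for each large $E$ there is an initial point with all these properties for which the right-hand side of (19) can be replaced by $C$.*

*Proof.* Let $f$ be the sum of $b$ copies of $\varphi$ in disjoint blocks of variables, and let $W$ collect the vectors $w$ of all blocks. Near the origin, $f=(\frac12+O(\|W\|))\|W\|^2$ and $d\asymp\|g\|\asymp\|W\|$. Hence Assumption A2 holds. Newton's method acts on each block separately.

Put $\delta_{-i}=\exp(-\theta^{-i}E)$ for $0\le i\le p$. Let $U_E$ be the open set on which, for each $i$, block $i$ satisfies $|t|<1/E$ and $w\in P_i(\delta_{-i})$.

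As long as Lemma 4.1 applies, at iteration $k$ there is exactly one block in each phase $i$, and its parameter is $\delta_{k-i}$. Here $\delta_{k+1}$ denotes the new parameter of the block that leaves phase $p$. Put $E_k=\log(1/\delta_k)$. By Lemma 4.1(b), there is a constant $K$ such that

$$|E_k-\theta^bE_{k-b}|\le K\qquad(k\ge1). \tag{22}$$

Dividing by $\theta^k$ and summing along residue classes modulo $b$, we obtain

$$|\theta^{-k}E_k-E|\le K/(\theta-1). \tag{23}$$

Each change in the coordinate $t$ of a block is $O(\delta^c)$, where $\delta$ is its current parameter. By (23), the sum of these changes tends to zero as $E\to\infty$. Thus, for large $E$, induction shows that all parameters remain small, that $|t|\le1$ in every block, and that Lemma 4.1 applies at every iteration. It also follows that the iterates converge to a point of $S$ and tend uniformly to the origin as $E\to\infty$.

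From now on, $o(1)$ refers to $E\to\infty$ and is uniform in $k$. By (23), $E_{k+1}/E_k=\theta+o(1)$, so this ratio lies in $(1,2)$. Since $m\ge2^{p+2}$,

$$\delta_{k-i}^{\,m}\le\delta_k^4\qquad(0\le i\le p). \tag{24}$$

By (12) and (24), the block in phase $0$ dominates $W^k$. Hence $d_k\asymp\|W^k\|\asymp\delta_k$, and (23) gives (19). Since $\delta_{k+1}=o(\delta_k)$, we also have

$$f(x^k)-f(x^{k+1})=(\tfrac12+o(1))\|W^k\|^2. \tag{25}$$

By Lemma 4.1 and (24),

$$\|s^k\|\asymp\delta_k+\delta_{k-p}^{\,c}\asymp\delta_k+\delta_{k+1}^{1/2}\asymp\delta_{k+1}^{1/2},$$

where the last relation uses $E_{k+1}<2E_k$. This proves (20).

In every block, $w_0\tau^2=O(\delta_k^4)$. This follows from Lemma 4.1(a) in phase $0$, and from (12) and (24) in the other phases. By Lemma 4.1(c), the denominator of (21) is therefore

$$-\tfrac12\langle g^k,s^k\rangle=(\tfrac12+o(1))\|W^k\|^2.$$

Together with (25), this proves (21).

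For the last assertion, start a single block at $t=0$ and $w=(\delta,0,\dots,0)\in P_0(\delta)$. Let $\ell_j(\delta)$ be the value of $\log(1/w_0)$ after $jb$ iterations. These functions are continuous for small $\delta$, and $|\ell_{j+1}-N\ell_j|\le K$. Hence $N^{-j}\ell_j$ converges uniformly to a continuous function $\ell$, and

$$|\ell_j-N^j\ell|\le K/(N-1).$$

The case $j=0$ shows that $\ell(\delta)\to\infty$ as $\delta\to0$, so $\ell$ takes all sufficiently large values. Choose $\delta_{-i}$ with $\ell(\delta_{-i})=\theta^{-i}E$, and start block $i$ at the $i$th Newton iterate of the corresponding point. Then $E_k=\theta^kE+O(1)$ for all $k\ge-p$. Using this estimate in place of (23) completes the proof. ∎

The numbers $(2j)^{1/b}$, with integers $j\ge1$ and $b\ge3$, include a dense subset of $(1,2)$. Thus the orders realized by polynomials are dense in this interval. We now identify the runs that cubic descent accepts.

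**Corollary 5.1.** *Let the parameters of BM be given.*

*(a) For $\theta\in(4/3,2)$, $f$ as in Theorem 5.1, and $E$ sufficiently large, BM takes only Newton steps from every $x^0\in U_E$, and $d_k$ has order $\theta$. In particular, no order greater than $4/3$ holds for all polynomials under Assumptions A1 and A2, even if a null set of initial points is excluded.*

*(b) For every $r\ge3$ there are $f\in C^r(\mathbb R^{12})$, a minimizer satisfying Assumption A2, and initial points arbitrarily close to it from which BM converges with $d_{k+1}\asymp d_k^{4/3}$.*

*Proof.* Let $q>4/\theta$. By (19) and (20),

$$\log\frac{f(x^k)-f(x^{k+1})}{\|s^k\|^q}\ge\theta^k\Big[\Big(\frac{q\theta}2-2\Big)E-C'\Big] \tag{26}$$

for a constant $C'$ independent of $k$ and $E$. For $q=3$ and large $E$, every Newton step therefore satisfies (2). Part (a) follows from Proposition 2.1(c). Assumption A1 holds because all iterates and trial points stay in a small ball.

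For (b), take $b=3$, $\theta=4/3$, and the special initial points of Theorem 5.1. Then $d_{k+1}\asymp d_k^{4/3}$, and (20) gives $\|s^k\|^3\asymp f(x^k)-f(x^{k+1})$, with constants independent of $E$. Multiplying $f$ by a sufficiently large constant leaves the Newton steps unchanged and makes them satisfy (2). ∎

The example mentioned in the introduction corresponds to $b=8$ and $\theta^8=10$, since $(4/3)^8=65536/6561<10$. Inequality (26) also shows that the exponent $4/q$ in Theorem 3.1 is sharp for every $q\in(2,4)$.

For the classical acceptance tests, there is no threshold above one.

**Corollary 5.2.** *Consider either of the following methods:*

*(i) a trust-region method with a fixed initial radius and exact subproblem solutions, which accepts the step and does not reduce the radius when the ratio in (21) is sufficiently close to one;*

*(ii) Newton's method with backtracking from the unit step and an Armijo parameter smaller than $1/2$.*

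*For every $\theta$ in a dense subset of $(1,2)$, there is a polynomial satisfying Assumption A2 on which the method has order $\theta$ from open sets arbitrarily close to $x^*$.*

*Proof.* For large $E$, all the Newton steps in Theorem 5.1 are shorter than the initial radius. By (21), both methods accept all of them. ∎

We close this section by showing that the threshold $4/3$ is tied to the optimal global complexity.

**Corollary 5.3.** *Let $\zeta:[0,\infty)\to[0,\infty)$ be convex, with $\zeta(0)=0$. Consider a method whose steps satisfy*

$$f(x^k+s)\le f(x^k)-\zeta(\|s\|), \tag{27}$$

*and which takes the Newton step whenever $H^k$ is positive definite and that step satisfies (27). Suppose that, for some $K$ and all small $\varepsilon$, it reaches $|f'|\le\varepsilon$ within $K\varepsilon^{-3/2}$ iterations on every univariate $f$ with $f(x^0)-\inf f\le3$ and $|f'''|\le1$. Then Corollary 5.1(a) holds for this method.*

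*Proof.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $f'(x)=-2\varepsilon\chi(x-1/\varepsilon)$ and $x^0=0$. For small $\varepsilon$, this function is admissible.

The method must travel beyond $1/\varepsilon$, so some step has length $v\ge u:=\varepsilon^{1/2}/K$. By (27), $\zeta(v)\le2\varepsilon v$. Convexity gives $\zeta(u)\le2\varepsilon u=2K^2u^3$. Since $\varepsilon$ is arbitrary, this inequality holds for all small $u$. For short steps, (27) is therefore implied by (2) with $\alpha=2K^2$, and the proof of Corollary 5.1(a) applies. ∎

## 6. A safeguard that restores quadratic convergence.

By Corollary 5.3, changing the right-hand side of (2) does not help. It suffices instead to use the eigenvalue that BM already computes.

**Algorithm 6.1.** *Proceed as in BM, except that Step 4 of Algorithm 3.2 in [1] returns $\hat s^k$ only if it satisfies both (2) and*

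$$|\lambda_{1,k}|\ge0.3\,\|\hat s^k\|. \tag{28}$$

*Otherwise, continue with Step 5.*

**Theorem 6.1.** *Suppose that Assumption A1 holds for Algorithm 6.1.*

*(a) If the matrices $H^k$ are bounded, the algorithm retains the bounds of [1]. Given $f_{\min}$, it needs $O(\varepsilon_g^{-3/2}+\varepsilon_{\rm H}^{-3})$ evaluations to find $x^k$ such that either $f(x^k)\le f_{\min}$, or $\|g^{k+1}\|\le\varepsilon_g$ and $\lambda_{1,k}\ge-\varepsilon_{\rm H}$.*

*(b) If a limit point $x^*$ satisfies Assumption A2, then $x^k\to x^*$ and $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$. If, in addition, $H(x^*)$ is positive definite, all but finitely many steps are Newton steps.*

*Proof.* The only new event is that Step 5 is entered because (28) fails. In that case $\hat s^k\ne0$, so $g^k\neq0$. Moreover, the quantity $\rho_{k,0}=[-\lambda_{1,k}]_+/(3\|\hat s^k\|)$ of [1] is smaller than $0.1$, so Step 5 starts with $\rho_{k,1}=0.1$.

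In [1], rejection at Step 4 is used only to ensure that $g^k\ne0$ (Lemma 4.1) and that $\rho_{k,1}\le\max\{0.1,L+\alpha\}$ (Lemma 4.4). Both facts hold in the new event. Thus the proofs in sections 4 and 5 of [1] apply. This gives (a), as well as parts (a) and (b) of Proposition 2.1 for Algorithm 6.1.

Under the hypothesis of (b), Theorem 3.1 gives $x^k\to x^*$. We claim that $\|s^k\|=O(d_k)$. If $s^k\ne\hat s^k$, this follows from Lemma 3.1. Otherwise (28) holds. Let $\bar x$ be a nearest point of $S$ to $x^k$, where $k$ is large, and consider two cases.

- If $H(\bar x)$ is singular, its smallest eigenvalue is zero. Hence $|\lambda_{1,k}|\le Ld_k$, and (28) gives $\|s^k\|\le Ld_k/0.3$.
- If $H(\bar x)$ is positive definite, then $\bar x$ is isolated in $S$. Applying (4) near $\bar x$ gives $H(\bar x)\succeq\sigma I$. Hence $\lambda_{1,k}\ge\sigma/2$, and (5) gives $\|s^k\|\le2hd_k/\sigma$.

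This proves the claim. By (4) and Proposition 2.1(a), $d_{k+1}=O(d_k^2)$. Therefore

$$\|x^{k+1}-x^*\|\le\sum_{j>k}\|s^j\|=O(d_{k+1})=O(\|x^k-x^*\|^2).$$

If $H(x^*)$ is positive definite, the Newton step eventually satisfies (2) by [1, Lemma 6.1]. It eventually satisfies (28) as well, because its length tends to zero. ∎

## 7. Final remarks.

Cubic regularization and cubic descent yield the same global complexity, but their local behavior at nonisolated minimizers differs. Under an error bound, cubic regularization has order $2$, and a Newton step protected only by cubic descent has worst-case order $4/3$. A Newton step protected only by the predicted-reduction test has no guaranteed order greater than one. Condition (28) closes the gap with cubic regularization and keeps the pure Newton step near nondegenerate minimizers.

The examples are worst-case constructions. Their degrees are large and the open sets $U_E$ are very narrow, so they do not indicate how often slow convergence occurs in practice. We do not know the smallest dimension in which orders close to $4/3$ occur for smooth functions, or whether a polynomial can attain $4/3$ exactly. It would also be interesting to determine whether BM has order $2$ from almost every nearby initial point when the function is generic among those with a given manifold of minimizers.
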